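# A linear lower bound for parallel bisimulation algorithms that use few leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

Martens, Groote, van den Haak, Hijma and Wijs compute strong bisimilarity on $n$ states in $O(n)$ steps of a parallel random access machine (PRAM), and ask whether a polynomial speed-up is possible. Their algorithm treats states as opaque names and breaks symmetry by electing leaders. We bound the number of leaders that a faster algorithm needs.

We consider PRAMs in which each processor, address and memory cell holds a bounded number of state names. A state counts as a leader if it is singled out by a write conflict or if its numerical index is looked up. We prove unconditionally that, for a constant $c>0$, an algorithm with at most $cn/\log n$ leaders needs $\Omega(n)$ steps. For every fixed $\varepsilon>0$, an algorithm that takes $O(n^{1-\varepsilon})$ steps needs $\Omega(n)$ leaders.

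Both bounds allow any number of processors and unlimited local computation, and hold on acyclic systems with at most two outgoing transitions per state. On these systems both leader thresholds are asymptotically optimal for the model. The bounds do not restrict algorithms that use the indices of all states.

## 1 Introduction

Strong bisimilarity is the basic equivalence for comparing and reducing transition systems. With $n$ states and $m$ transitions, it can be computed sequentially in time $O(nm)$ [18] and even $O(m\log n)$ [21]. Martens et al. [20] gave a parallel algorithm that takes $O(n)$ steps on $\max(n,m)$ processors with concurrent reads and writes (CRCW). Following Lee and Rajasekaran [19], they ask whether the exponent of $n$ can be brought below one.

The problem is P-complete [3], but this gives no unconditional bound. Groote, Martens and de Vink [14] proved that parallel *partition refinement* needs $\Omega(n)$ steps. Their hard systems are deterministic and have one action, and other techniques solve such systems in logarithmic time [17]. They leave open whether such techniques help in general.

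Our starting point is a different feature of the algorithm in [20]: it never calculates with the index of a state. States are only copied, compared and used as addresses. When one state has to be singled out, a concurrent write elects it as a *leader*. Many parallel techniques, including pointer jumping, transitive closure and counting, need no leaders at all. At the other extreme, any algorithm can be run once all $n$ states are leaders with known indices. The number of leaders thus measures how much symmetry an algorithm breaks.

In this work we prove a trade-off between leaders and time. Suppose that a processor, an address or a memory cell holds at most $k$ state names. There are positive constants $c$ and $c_\varepsilon$, independent of $k$, for which the following holds.

- With at most $cn/\log n$ leaders, deciding bisimilarity takes $\Omega(n/(k\log k))$ steps.
- With at most $c_\varepsilon n$ leaders, it takes $\Omega((n/k)^{1-\varepsilon}/\log k)$ steps, for any fixed $\varepsilon\in(0,1)$.

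The algorithms need not maintain a partition, and neither their number of processors nor their local computation is limited.

The algorithm of [20] has constant $k$ and elects at most one leader per step on average. Every algorithm with these two properties needs $\Omega(n/\log n)$ steps. Even with $n^{o(1)}$ leaders per step, the answer to the question in [20] is negative.

We also prove upper bounds in the same model. They show that the dependence on $k$ in the first bound is optimal up to a factor $O(\log^2 k)$, and that neither leader threshold can be improved asymptotically on the class of inputs we use.

The proof builds on the layered expanders of Grohe, Lichter and Neuen [13]. For fixed $k$, a chain of such layers does not withstand leaders, since $O(\sqrt n)$ of them cut it into pieces of length $O(\sqrt n)$. We therefore place the expanders along a depth-robust graph, which retains a long path wherever the leaders are. The main work is to show that the rest of the graph offers no shortcut along this path.

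Section 2 defines the model. Section 3 constructs the hard transition systems, and Section 4 proves the lower bounds. Section 5 contains the upper bounds, and Section 6 discusses related work.

## 2 Preliminaries

Logarithms are binary, and $[K]=\{1,\dots,K\}$.

### 2.1 The PRAM Model

Fix a set $S$ of $n$ states, disjoint from $\mathbb N$. An *input* consists of a transition relation $\to$ on $S$, a colouring $\mathit{col}:S\to\mathbb N$ that describes the initial partition, two states $s_0,s_1$, and a bijection $\mathit{idx}:S\to\{0,\dots,n-1\}$.

A *$k$-word* is a finite sequence over $S\cup\mathbb N$ in which at most $k$ distinct states occur. Permutations of $S$ act on words letter by letter. The local stores of processors, the addresses of cells and the contents of cells are all $k$-words.

**Definition 1 (Program).** A *program of width $k$* consists of a finite set $P_0$ of $k$-words and four functions $\mathit{read}(p)$, $\mathit{next}(p,z)$, $\mathit{addr}(p)$ and $\mathit{val}(p)$, whose arguments and results are $k$-words. The set $P_0$ is closed under all permutations of $S$, and the four functions commute with these permutations.

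A program may depend on $n$ in any way, and its functions need not be computable. The set $P_0$ contains the initial stores of the processors. For example, there may be a processor for each pair of states. We identify a processor with its store, in which it can keep its name.

In the initial memory $M_0$, cell $(0,s)$ holds $\mathit{col}(s)$, cell $(1,s,s')$ holds $1$ if $s\to s'$, and cell $(2)$ holds $(s_0,s_1)$. The *index cell* $(3,s)$ holds $\mathit{idx}(s)$. All other cells hold the empty word.

A step transforms $(P_\tau,M_\tau)$ as follows. First every processor reads a cell and updates its store:
$$P_{\tau+1}=\{\mathit{next}(p,M_\tau(\mathit{read}(p)))\mid p\in P_\tau\}.$$
Then every $p\in P_{\tau+1}$ offers the value $\mathit{val}(p)$ to the cell $\mathit{addr}(p)$. Idle processors can offer $0$ to a scratch cell. A cell without offers is unchanged. Any other cell receives one of the offered values, chosen arbitrarily, followed by the number of processors that made an offer to it. This is the *arbitrary* write rule, strengthened with counting.

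A run ends as soon as cell $(4)$ is non-empty. It accepts iff the first letter of that cell is $1$.

**Definition 2 (Leader).** An *election* takes place at a cell if different values are offered to it in the same step. A state is a *leader* of a run if it occurs in the address or the winning value of an election, or if its index cell is read.

Every algorithm for the arbitrary CRCW PRAM gives a program of width 2 with $n$ leaders, which first reads all indices and copies the input to cells with numerical addresses.

A relation defined by a fixed first-order formula over stored arrays can be computed in $O(1)$ steps without leaders. One uses a processor for each assignment to the variables, and evaluates an existential quantifier by letting all witnesses write $1$ (cf. [16]).

### 2.2 Strong Bisimulation

A *bisimulation* is a symmetric relation $R$ on $S$ that relates only states of equal colour, such that $sRt$ and $s\to s'$ imply $t\to t'$ for some $t'$ with $s'Rt'$. We write $s\sim t$ if some bisimulation relates $s$ and $t$.

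A program *decides bisimilarity* on a class of inputs if every run on such an input ends, and accepts iff $s_0\sim s_1$. This asks for a single bit of the solution to the relational coarsest partition problem. An input is *simple* if it is acyclic, all colours are $0$ or $1$, and every state has at most two successors.

**Fact 1.** *Algorithm 2 of [20] can be run as a program of constant width, with constant slowdown. In every run it has at most as many leaders as steps.*

*Proof.* Use a processor for each state and each pair of states, and address the arrays by state names. Different values are written concurrently only when a block leader or a splitter is chosen. All states in the addresses and winning values of these writes are block labels. Every label is marked unstable when it is created, and each iteration marks at most one label stable. Hence there are at least as many iterations as labels. ∎

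### 2.3 Depth-Robust Graphs

A directed acyclic graph is *$(d,\ell)$-depth-robust* if a directed path with $\ell$ nodes remains after any deletion of at most $d$ nodes.

**Fact 2.** *For all sufficiently large $N$ there are $(d,\ell)$-depth-robust graphs with at most $N$ nodes and bounded indegree, for each of the following choices:*

1. *$d=\Omega(N/\log N)$ and $\ell=\Omega(N)$ (Alwen, Blocki and Pietrzak [2]);*
2. *$d=\Omega(N)$ and $\ell=\Omega(N^{1-\varepsilon})$, for any fixed $\varepsilon\in(0,1)$, with constants depending on $\varepsilon$ (Schnitger [22]; see also [7]).*

We may assume that indegrees and outdegrees are at most 2. To achieve this, replace each node by a path that has a node for each incoming edge, then one further node, and then a node for each outgoing edge. The size grows by a constant factor, and deleting a node of such a path does no more harm than deleting the original node.

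## 3 The Hard Transition Systems

Fix a width $k\ge2$ and a $(d,\ell)$-depth-robust graph $H$ with $N$ nodes whose indegrees and outdegrees are at most 2. We make no attempt to optimise constants, and put
$$\kappa=132k,\qquad K=10^7\kappa,\qquad \lambda=\lceil\log(\kappa+1)\rceil .$$

### 3.1 A Parity Circuit

We call the elements of $[3]\times[K]$ *ports*. The following expander construction is standard.

**Lemma 1.** *One can assign to every port $x$ a set $\Gamma(x)\subseteq[K]$ of size at most 16, such that $\Gamma(W)=\bigcup_{x\in W}\Gamma(x)$ has at least $14|W|$ elements for every set $W$ of at most $4\kappa$ ports.*

*Proof.* Draw 16 elements for each port, uniformly and independently. If a set of $u$ ports fails, at least $2u$ of its $16u$ draws repeat an earlier draw. The probability that some set of size $u\le4\kappa$ fails is therefore at most
$$\binom{3K}{u}\binom{16u}{2u}\Big(\frac{16u}{K}\Big)^{2u}\le\Big(\frac{3\cdot128^2e^3u}{K}\Big)^u\le 0.4^u .$$
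These bounds sum to less than one. ∎

Extend $H$ with a new sink $h^+$ and an edge $h\to h^+$ for every node $h$. Number the edges leaving $h$ with distinct elements of $[3]$, giving number 3 to the new edge.

The set $V$ of *gates* consists of the pairs $(h,j)$, where $h$ is a node of the extended graph and $j\in[K]$. The gates at the new sinks are the *output gates*. If $g\to h$ is an edge with number $q$, then gate $(h,j)$ *uses the port $(q,j)$ at $g$*, and the gates $(g,i)$ with $i\in\Gamma(q,j)$ are *inputs* of $(h,j)$. A gate uses at most one port at each node, and different gates use different ports there.

Let $\mathit{Var}(v)$ consist of the gate $v$ and its inputs, so that $|\mathit{Var}(v)|\le33$. Given $\delta:V\to\mathbb F_2$, the *equation of $v$* is
$$\sum_{u\in \mathit{Var}(v)}x_u=\delta(v).$$
Since the graph is acyclic, these equations have a unique solution $x^\delta$.

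### 3.2 From Circuits to Transition Systems

We define a system $G(\delta)$, using a directed form of the gadgets of Cai, Fürer and Immerman [8]. Let $v$ be a gate with inputs $u_1,\dots,u_r$, where possibly $r=0$. For $a,b\in\mathbb F_2$, the *states of $v$* are:

- $[v,b]$, of colour 1;
- $[v,i,b]$ for $0\le i\le r$, of colour 0;
- $[v,i,b,a]$ for $1\le i\le r$, of colour 0.

Their transitions are the following, where $1\le i\le r$:
$$[v,b]\to[v,r,b+\delta(v)],\qquad [v,i,b+a]\to[v,i,b,a],\qquad [v,0,0]\to[v,0,1],$$
$$[v,i,b,a]\to[v,i-1,b],\qquad [v,i,b,a]\to[u_i,a].$$
Let $o_1,\dots,o_{NK}$ be the output gates. We add a chain $\rho_1\to\dots\to\rho_{NK}$ of states of colour 0, with transitions $\rho_i\to[o_i,0]$.

The input $A_\delta$ is the disjoint union of $G(0)$ and $G(\delta)$. We mark the states of the second copy with a prime, and take $s_0=\rho_1$ and $s_1=\rho_1'$. A gate has at most 196 states, so there are fewer than $800NK$ states in total. For any $n\ge800NK$ we add isolated states of colour 0 to obtain exactly $n$ states.

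All inputs $A_\delta$ are simple and have the same states. We give them the same numbering $\mathit{idx}$.

**Lemma 2.** *In $A_0$ we have $s_0\sim s_1$. If $x^\delta_o=1$ for some output gate $o$, then $s_0\not\sim s_1$ in $A_\delta$.*

*Proof.* In $A_0$ the two copies are identical. For the second claim, write $x=x^\delta$. We show by induction along the circuit that
$$[v,b]\sim[v,\tilde b]'\quad\text{implies}\quad \tilde b=b+x_v. \tag{1}$$

For a fixed gate $v$, we first show by induction on $i$ that $[v,i,b]\sim[v,i,\tilde b]'$ implies $\tilde b=b+x_{u_1}+\dots+x_{u_i}$. For $i=0$ this holds because $[v,0,0]$ has a successor and $[v,0,1]$ has none.

For $i>0$, the transition to $[v,i,b,0]$ is matched by a transition to some $[v,i,\tilde b+a,a]'$. Each of these two states has exactly one successor of each colour. Hence $[u_i,0]\sim[u_i,a]'$ and $[v,i-1,b]\sim[v,i-1,\tilde b+a]'$. The first relation gives $a=x_{u_i}$, and the second then gives the claim for $i$.

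Now $[v,b]\sim[v,\tilde b]'$ implies $[v,r,b]\sim[v,r,\tilde b+\delta(v)]'$. Together with the equation of $v$, this yields (1).

Finally, if $\rho_1\sim\rho_1'$, the colours force $\rho_i\sim\rho_i'$ and $[o_i,0]\sim[o_i,0]'$ for all $i$. By (1), all output gates then have value 0. ∎

### 3.3 Flips

If $s$ is a state of gate $v$ in the second copy, let $\mathit{dep}(s)=\mathit{Var}(v)$. For all other states, let $\mathit{dep}(s)=\emptyset$. For a word, or a tuple of words, $\mathit{dep}$ is the union over the states occurring in it. Four $k$-words together depend on at most $\kappa$ gates.

A *flip on $X\subseteq V$* is a function $f:X\to\mathbb F_2$. Extend it by zero to $V$. For a gate $v$ with inputs $u_1,\dots,u_r$, put $\sigma_i=f(u_1)+\dots+f(u_i)$. The flip acts on the states of $v$ in the second copy by
$$[v,b]'\mapsto[v,b+f(v)]',\qquad [v,i,b]'\mapsto[v,i,b+\sigma_i]',$$
$$[v,i,b,a]'\mapsto[v,i,b+\sigma_{i-1},a+f(u_i)]'.$$
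It fixes all other states. This defines an involution $s\mapsto f\cdot s$ of $S$ that preserves $\mathit{col}$ and $\mathit{dep}$. The state $f\cdot s$ depends only on the values of $f$ on $\mathit{dep}(s)$.

**Lemma 3.** *Let $f$ be a flip on $X=\mathit{dep}(s)\cup\mathit{dep}(t)$. Suppose that $f$ vanishes on output gates and satisfies the equation of every gate $v$ with $\mathit{Var}(v)\subseteq X$. Then $s\to t$ in $A_0$ iff $f\cdot s\to f\cdot t$ in $A_\delta$.*

*Proof.* A flip changes only the bits $a,b$ of a state, so we can check each kind of transition separately. For the transitions leaving $[v,b]'$ we need $f(v)+\sigma_r=\delta(v)$, which is the equation of $v$. For $\rho_i'\to[o_i,0]'$ we need $f(o_i)=0$. The other kinds are preserved in both directions because $\sigma_0=0$ and $\sigma_i=\sigma_{i-1}+f(u_i)$. ∎

## 4 The Lower Bound

In Sections 4.1–4.3 we fix a program of width $k$ and an accepting run on $A_0$, with $T$ steps and set of leaders $\Lambda$. We assume
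$$|\Lambda|\le4kd\qquad\text{and}\qquad(2T+2)\lambda\le\ell-2. \tag{2}$$
From this run we construct an accepting run on an input with $s_0\not\sim s_1$.

### 4.1 A Path with Few Leaders

Let $D=\bigcup_{s\in\Lambda}\mathit{dep}(s)$. Then $|D|\le\kappa d$, so at most $d$ nodes of $H$ have more than $\kappa$ gates in $D$. Choose a path $h_1\to\dots\to h_\ell$ in $H$ that avoids these nodes. Let $q_i$ be the number of the edge $h_i\to h_{i+1}$.

The gates in $D$ must not be flipped. To retain expansion, we exclude some further gates. For $i=1,\dots,\ell$ in turn, define
$$Z_i=\{j\mid (h_i,j)\in D\}\ \cup\ \{j\mid i>1\text{ and }(q_{i-1},j)\in R_{i-1}\},$$
and let $R_i$ be a largest set of ports such that
$$|R_i|\le4\kappa\qquad\text{and}\qquad|\Gamma(R_i)\setminus Z_i|\le12|R_i|.$$
The empty set satisfies these conditions, so $R_i$ exists. Lemma 1 gives $14|R_i|\le12|R_i|+|Z_i|$. By induction, $|Z_i|\le2\kappa$ and $|R_i|\le\kappa$ for all $i$.

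Put $F_i=Z_i\cup\Gamma(R_i)$, and for $t\ge0$ let
$$V_t=\{(h_i,j)\mid t<i\le\ell,\ j\notin F_i\}.$$
These sets decrease with $t$. They contain no gate of $D$ and no output gate.

For a set $U$ of gates, let $\partial U$ be the symmetric difference of the sets $\mathit{Var}(v)$ with $v\in U$. Let $U_t$ be the set of gates in $U$ that use a port outside $R_i$ at some $h_i$ with $i>t$. The gates of $U$ may lie anywhere in the circuit, on or off the path.

**Lemma 4.** *Let $|U|\le2\kappa$ and $t\ge0$.*

1. *If $v\in U\setminus U_t$, then $\mathit{Var}(v)\cap V_{t+1}=\emptyset$.*
2. *$8|U_t|\le|\partial U\cap V_t|+|U\cap V_t|$.*

*Proof.* For the first part, let $v\in U$ and suppose that $(h_i,j)\in\mathit{Var}(v)\cap V_{t+1}$. If this gate is an input of $v$, then the port of $v$ at $h_i$ is outside $R_i$, because $j\notin\Gamma(R_i)$. If it is $v$ itself, then $i-1>t$, and its port $(q_{i-1},j)$ at $h_{i-1}$ is outside $R_{i-1}$, because $j\notin Z_i$. In both cases $v\in U_t$.

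For the second part, fix $i>t$. Let $W_i$ be the set of ports outside $R_i$ that gates of $U$ use at $h_i$. Since $|R_i\cup W_i|\le3\kappa$, the maximality of $R_i$ implies $|\Gamma(W_i)\setminus F_i|\ge12|W_i|$.

The sets $\Gamma(x)$ with $x\in W_i$ have total size at most $16|W_i|$. So at least $2\cdot12|W_i|-16|W_i|=8|W_i|$ elements $j\notin F_i$ lie in exactly one of them. Ports in $R_i$ lead only into $F_i$. Hence each such gate $(h_i,j)$ is an input of exactly one gate of $U$, and therefore lies in $\partial U$ or in $U$. It also lies in $V_t$. The claim follows by summing over $i>t$, because $\sum_{i>t}|W_i|\ge|U_t|$. ∎

We can now choose the second input. Lemma 1 gives $|\Gamma(\{3\}\times[K])|\ge56\kappa>|R_{\ell-1}|$. So there is a $j^*\in\Gamma(\{3\}\times[K])$ with $(q_{\ell-1},j^*)\notin R_{\ell-1}$. Put $v^*=(h_\ell,j^*)$, and from now on let $\delta$ be 1 at $v^*$ and 0 elsewhere.

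In the solution $x^\delta$, the only gate at $h_\ell$ with value 1 is $v^*$. Hence some output gate at $h_\ell^+$ has value 1. By Lemma 2, $s_0\not\sim s_1$ in $A_\delta$. The choice of $j^*$ also ensures that
$$v^*\in U\quad\text{implies}\quad v^*\in U_t\qquad\text{for all }t\le\ell-2. \tag{3}$$

### 4.2 Good Flips

We identify a pair $(\alpha,\beta)$, where $\alpha\subseteq V$ and $\beta\in\mathbb F_2$, with the equation $\sum_{u\in\alpha}x_u=\beta$. It is an equation *over $X$* if $\alpha\subseteq X$.

**Definition 3.** The pair $(\alpha,\beta)$ is a *$t$-equation* if there is a set $U$ of at most $\kappa$ gates, called a *witness*, such that $\alpha\cap V_t=\partial U\cap V_t$, and $\beta=1$ iff $v^*\in U$. A flip on $X$ is *$t$-good* if it satisfies all $t$-equations over $X$.

Every $t$-equation is a $(t+1)$-equation, so goodness becomes stronger as $t$ grows. Restrictions of $t$-good flips are $t$-good.

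The witness $\emptyset$ shows that a good flip vanishes outside $V_0$, in particular on $D$ and on the output gates. The witness $\{v\}$ shows that it satisfies the equation of $v$ whenever $\mathit{Var}(v)\subseteq X$. Thus Lemma 3 applies to good flips. Since flips preserve $\mathit{dep}$, every good flip $f$ and word $w$ also satisfy:
$$\text{if all states in }w\text{, or all states in }f\cdot w\text{, belong to }\Lambda\text{, then }f\cdot w=w. \tag{4}$$

**Lemma 5.** *Let $t+\lambda\le\ell-2$.*

1. *The flip on the empty set is $t$-good.*
2. *If $X\subseteq X'$ and $|X'|\le\kappa$, then every $(t+\lambda)$-good flip on $X$ extends to a $t$-good flip on $X'$.*

*Proof.* For the first part, suppose that $(\emptyset,1)$ is a $t$-equation with witness $U$. For every $i\ge t$ we have $\partial U\cap V_{i+1}=\emptyset$. The two parts of Lemma 4 therefore give
$$8|U_{i+1}|\le|U\cap V_{i+1}|\le|U_i|.$$
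Hence $|U_{t+\lambda}|\le\kappa/8^\lambda<1$. But $v^*\in U$, which contradicts (3).

For the second part, we first show that for $i\le\ell-2$ the sum $(\alpha,\beta)$ of two $i$-equations over $X'$ is an $(i+1)$-equation. Let $U$ be the symmetric difference of their witnesses. Then $|U|\le2\kappa$, and $\partial U\cap V_i=\alpha\cap V_i$ has at most $\kappa$ elements. Lemma 4 gives $|U_i|\le3\kappa/8$ and
$$\partial(U_i)\cap V_{i+1}=\partial U\cap V_{i+1}=\alpha\cap V_{i+1}.$$
By (3), $v^*\in U_i$ iff $v^*\in U$, which holds iff $\beta=1$. So $U_i$ is the required witness.

The $t$-equations over $X'$ span a space of dimension at most $\kappa+1\le2^\lambda$. Every element of this space is thus a sum of $2^\lambda$ of them, where we pad with $(\emptyset,0)$. Adding along a balanced binary tree shows that every element is a $(t+\lambda)$-equation.

Suppose that a flip $f$ on $X$ has no $t$-good extension to $X'$. Then the $t$-equations over $X'$, together with the equations $x_u=f(u)$ for $u\in X$, form an inconsistent linear system. So some element of the above space is an equation over $X$ that $f$ violates. Hence $f$ is not $(t+\lambda)$-good. ∎

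By (2) and Lemma 5, the empty flip is $(2T+1)\lambda$-good. Consequently,
$$\text{every set of at most }\kappa\text{ gates carries a }2T\lambda\text{-good flip.} \tag{5}$$

### 4.3 Transferring the Run

A *property* $\varphi$ is a pair of relations $\varphi^0,\varphi^\delta$ on $k$-words, of the same arity, which is at most four. Typically they express the same statement about a run on $A_0$ and a run on $A_\delta$. We call $\varphi$ *$t$-invariant* if
$$\varphi^0(\bar w)\iff\varphi^\delta(f\cdot\bar w)$$
for every tuple $\bar w$ and every $t$-good flip $f$ on $\mathit{dep}(\bar w)$.

Invariance is preserved by increasing $t$, by adding unused arguments and by Boolean combinations. Membership of $P_0$ and the graphs of the four program functions are $0$-invariant, because flips are permutations of $S$.

**Lemma 6.** *Let $\varphi(\bar w,\bar u)$ be $t$-invariant, with $t+\lambda\le\ell-2$. For every $j$, the property "exactly $j$ tuples $\bar u$ satisfy $\varphi(\bar w,\bar u)$" is $(t+\lambda)$-invariant. So is $\exists\bar u\,\varphi(\bar w,\bar u)$.*

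*Proof.* Fix $\bar w$ and a $(t+\lambda)$-good flip $f$ on $\mathit{dep}(\bar w)$. For every $X'\supseteq\mathit{dep}(\bar w)$ of size at most $\kappa$, fix a $t$-good extension $f_{X'}$ by Lemma 5. The map
$$\bar u\mapsto f_{\mathit{dep}(\bar w,\bar u)}\cdot\bar u$$
is an involution, because flips preserve $\mathit{dep}$. By invariance, it maps the solutions of $\varphi^0(\bar w,\cdot)$ bijectively to those of $\varphi^\delta(f\cdot\bar w,\cdot)$. ∎

**Lemma 7.** *The program has an accepting run on $A_\delta$.*

*Proof.* For the moment, empty the index cells of the states outside $\Lambda$ in both initial memories. The given run never reads these cells, so it proceeds as before. We construct a run on $A_\delta$ such that, for every $\tau\le T$, the properties "$p\in P_\tau$" and "$M_\tau(a)=z$" are $2\tau\lambda$-invariant.

*Initialisation.* The set $P_0$ is invariant. Flips preserve colours and fix $s_0$ and $s_1$. Lemma 3 covers the transition cells, and (4) covers the index cells.

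*Reading.* Assume the claim for some $\tau<T$, and put $t=2\tau\lambda$. We have $p'\in P_{\tau+1}$ iff
$$\exists p,a,z:\quad p\in P_\tau\ \wedge\ a=\mathit{read}(p)\ \wedge\ M_\tau(a)=z\ \wedge\ p'=\mathit{next}(p,z).$$
By Lemma 6 this property is $(t+\lambda)$-invariant. A second application, quantifying over one or two processors, shows that the following are $(t+2\lambda)$-invariant:

- $\mathit{Offer}(a,z)$: some processor offers $z$ to cell $a$;
- $\mathit{Count}_j(a)$: exactly $j$ processors make an offer to $a$;
- $\mathit{Elect}(a)$: two processors offer different values to $a$.

*Elections.* Let $\mathit{Win}(a,z)$ say that, in this step of the given run, there is an election at $a$ with winning value $z$. We use this same relation for both inputs. Its words contain only states of $\Lambda$, so it is $0$-invariant by (4).

If $\mathit{Win}(a,z)$ holds, choose a flip on $\mathit{dep}(a,z)$ by (5). It fixes $a$ and $z$. So on $A_\delta$ there is also an election at $a$, and $z$ is offered in it.

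Conversely, suppose there is an election at $a$ on $A_\delta$, and choose a flip $f$ on $\mathit{dep}(a)$ by (5). Then the given run has an election at $f\cdot a$. All states of $f\cdot a$ are therefore in $\Lambda$, and $f\cdot a=a$ by (4).

Thus $\mathit{Win}$ prescribes a legal outcome for exactly the elections on $A_\delta$. We resolve them in this way.

*Writing.* In both runs, $M_{\tau+1}(a)=y$ now holds iff one of the following does:

- $\mathit{Count}_0(a)$ and $M_\tau(a)=y$;
- $y$ is a word $z$ followed by a number $j\ge1$, and $\mathit{Count}_j(a)\wedge\mathit{Offer}(a,z)\wedge(\mathit{Win}(a,z)\vee\neg\mathit{Elect}(a))$.

Flips act letter by letter, so this property is $(t+2\lambda)$-invariant. This completes the induction.

*Index cells and output.* Suppose that a processor $p$ of the new run reads cell $(3,s)$. Choose a flip $f$ on $\mathit{dep}(p,s)$ by (5). Then $f\cdot p$ is a processor of the given run at the same time, and it reads $(3,f\cdot s)$. So $f\cdot s\in\Lambda$, and $s\in\Lambda$ by (4). The new run therefore never reads an emptied cell, and it remains a run when these cells are restored.

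Finally, by (5) and invariance, the contents of cell $(4)$ in the two runs differ by a flip at every time $\tau\le T$. Hence the new run also ends after $T$ steps and accepts. ∎

### 4.4 Complexity Analysis

**Theorem 1.** *Let $H$, $k$ and $n\ge800NK$ be as in Section 3. If a program of width $k$ decides bisimilarity on the simple inputs with $n$ states, then each of its runs on $A_0$ has more than $4kd$ leaders or at least $\ell/(6\lambda)$ steps.*

*Proof.* Every run on $A_0$ accepts and has $T\ge1$ steps. If $T<\ell/(6\lambda)$, then $(2T+2)\lambda+2\le6T\lambda<\ell$. If the run also has at most $4kd$ leaders, then (2) holds. Lemma 7 now gives an accepting run on a simple input with $s_0\not\sim s_1$, a contradiction. ∎

The theorem concerns every run on $A_0$, so favourable outcomes of the elections do not help. Our main result follows by choosing $H$.

**Theorem 2.** *There is a constant $c>0$, and for every $\varepsilon\in(0,1)$ a constant $c_\varepsilon>0$, with the following property. Let $n,k\ge2$, and let a program of width $k$ decide bisimilarity on the simple inputs with $n$ states.*

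1. *On some simple input, every run has more than $cn/\log n$ leaders or at least $cn/(k\log k)$ steps.*
2. *On some simple input, every run has more than $c_\varepsilon n$ leaders or at least $c_\varepsilon(n/k)^{1-\varepsilon}/\log k$ steps.*

*Proof.* Every run has at least one step. By taking the constants small, we may therefore assume that $n/k$ is large. Apply Fact 2 with size parameter $\Theta(n/k)$, chosen so that after degree reduction the number $N$ of nodes satisfies $800NK\le n$.

The first family gives $4kd=\Omega(n/\log n)$ and $\ell=\Omega(n/k)$. The second gives $4kd=\Omega(n)$ and $\ell=\Omega((n/k)^{1-\varepsilon})$. Since $\lambda=O(\log k)$, both claims follow from Theorem 1. ∎

**Corollary 1.** *Consider programs of fixed width that decide bisimilarity on the simple inputs with $n$ states.*

1. *If they take $O(n^{1-\varepsilon})$ steps for a fixed $\varepsilon\in(0,1)$, they have $\Omega(n)$ leaders in the worst case.*
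2. *If every run of $T$ steps has at most $\mu T$ leaders, where $\mu=\mu(n)\ge1$, they take $\Omega(n/(\mu\log n))$ steps in the worst case.*

*Proof.* For the first claim, apply the second part of Theorem 2 with $\varepsilon/2$. For the second claim, the first part gives $T=\Omega(n)$ or $\mu T>cn/\log n$. ∎

By Fact 1, the algorithm of [20] belongs to the second class with $\mu=1$. Its running time is thus within a logarithmic factor of the best possible in that class.

## 5 Upper Bounds

### 5.1 Programs without Leaders

For fixed $k$, the next result matches the first bound of Theorem 2. For growing $k$, it matches that bound up to a factor $O(\log^2k)$.

**Theorem 3.** *For all $n,k\ge2$, a program of width $O(k)$ with $n^{O(k)}$ processors and no leaders decides bisimilarity on all inputs in $O(1+(n\log k)/k)$ steps.*

*Proof.* Store a partition $\pi$ as a Boolean matrix on pairs of states, starting with the colour classes.

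A *script* is a sequence $Q_1,\dots,Q_j$ of non-empty sets of states with total size at most $2k$. Let $\pi^{(i)}$ be $\pi$ refined by membership of $Q_1,\dots,Q_i$. The script is *valid* if for each $i$ there are blocks $B,C$ of $\pi^{(i-1)}$ such that $Q_i$ consists of the states of $B$ with a successor in $C$, or of those without one.

Scripts are described by $n^{O(k)}$ words. Equivalence in $\pi^{(i)}$ can be tested from such a word and one matrix entry. So validity is a first-order condition of fixed quantifier depth, and all scripts can be tested together in $O(1)$ steps without leaders.

A round has two phases. First, separate all pairs that some valid script separates. Then separate all pairs that do not reach the same blocks of the resulting partition. A round takes $O(1)$ steps and never separates bisimilar states. When a round changes nothing, the partition is a bisimulation, so it equals $\sim$.

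To count the rounds, let $\phi(x)=x\log x$ on $[0,2k]$, continued along its tangent for $x>2k$. The potential $\sum_{B\in\pi}\phi(|B|)$ lies between $0$ and $n\log(6k)$. By convexity, $\phi(x+y)-\phi(x)-\phi(y)$ is non-decreasing in both arguments. Hence a split whose smaller part has $q$ states lowers the potential by at least $2\min(q,k)$.

Starting from $\pi$, consider sequential refinement, one split at a time, and record the smaller part of each split. Stop when the partition is stable, when the recorded sizes sum to at least $k$, or when the next smaller part would have more than $k$ states.

The recorded sets form a valid script, so the first phase achieves all these splits. In the last case, the second phase achieves the next split as well. Every round therefore reaches $\sim$ or lowers the potential by at least $2k$. ∎

### 5.2 Programs with More Leaders

The next result rests on Valiant's depth reduction [23]. It uses the unlimited local computation of the model, so it marks the limit of Theorem 2 and is not a practical algorithm.

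**Theorem 4.** *For every integer $r$ with $1\le r\le\frac12\log n$, a program of constant width decides bisimilarity on the simple inputs with $n$ states in $O(n/2^r)$ steps, with at most $2rn/\log n$ leaders.*

*Proof.* The *height* of a state is the length of the longest path starting in it. Repeated doubling of the relation "there is a path of length $j$ from $s$ to $t$" gives all heights in $O(\log n)$ steps, without leaders. Write the heights with $b=\lceil\log n\rceil$ bits.

The *type* of a transition is the most significant position in which the heights of its endpoints differ. Count the transitions of each type and select the $r$ least frequent types. Let $Z$ be the set of targets of transitions of these types. There are at most $2n$ transitions, so $|Z|\le2rn/b$. The states in $Z$ read their indices, and they will be the only leaders.

After the selected bit positions are deleted, the height still decreases along every transition of an unselected type. So a path whose states after the first avoid $Z$ has at most $2^{b-r}$ states.

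Define the *code* of a state as an integer that encodes its colour, the set of indices of its successors in $Z$, and the set of codes of its other successors. All codes can be computed bottom-up in $O(2^{b-r})$ steps. For this we use a processor for each triple $(s,t,t')$, which acts if $\{t,t'\}$ is the successor set of $s$. States without successors compute their own codes. All processors that write the code of $s$ offer the same value, so there are no elections.

Each state in $Z$ writes its code to a cell addressed by its index. In $O(\log n)$ steps, one processor collects these codes and those of $s_0$ and $s_1$. It forms the coloured system whose states are the collected codes and the codes nested in them. A code has transitions to the codes it lists and to the codes of the indices it lists.

Every state reachable from $s_0$ or $s_1$ is bisimilar to its code in this system. The processor can therefore decide $s_0\sim s_1$ locally. The total number of steps is $O(n/2^r+\log n)=O(n/2^r)$. ∎

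On simple inputs, any budget of $\omega(n/\log n)$ leaders thus permits $o(n)$ steps. For fixed $0<\gamma\le1$, a budget of $\gamma n$ leaders permits $O(n^{1-\gamma/2})$ steps. Both leader thresholds in Theorem 2 therefore have the right order.

## 6 Related work

The closest lower bound for bisimulation is the $\Omega(n)$ bound of Groote, Martens and de Vink [14]. It restricts how blocks may be split, whereas ours restricts how state names may be used and allows any method of deduction.

The closest technique is that of Grohe, Lichter and Neuen [13]. Following Fürer [11] and Berkholz and Nordström [5], they construct parity systems on layered expanders. The resulting structures are distinguished by the Weisfeiler–Leman algorithm in a fixed dimension, but need $\Omega(n/k^2)$ rounds in dimension $k$. For fixed width and no leaders, Theorem 2 is essentially a transfer of their result to bisimilarity. Our contribution is hardness in the presence of up to linearly many leaders, with optimal thresholds and a nearly optimal dependence on the width.

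Curticapean, Liu, Neuen and Seppelt [9] recently proved an $\Omega(n^{k-1})$ round bound in each fixed dimension $k\ge3$. Such superlinear bounds cannot hold for bisimilarity. Dawar, Dwivedi, Pago and Seppelt [10] use Weisfeiler–Leman round bounds to prove depth bounds for symmetric algebraic circuits, a model without elections.

Several ingredients of our proof are known. Computation on opaque atoms underlies choiceless polynomial time [6], and the link between PRAM steps and quantifiers is due to Immerman [16]. Lemma 6 follows the idea of Hella's bijective game [15]. The use of expansion against short derivations, and the closure that defines the sets $R_i$, come from proof complexity [1, 4]. Our expanders keep information from flowing backwards from the leaders, a role played by the one-way switches of Grohe [12].

## 7 Conclusion

For PRAM programs of fixed width, we proved that deciding bisimilarity in $o(n)$ steps requires $\Omega(n/\log n)$ leaders, and that $O(n^{1-\varepsilon})$ steps require $\Omega(n)$ leaders. A fixed-width algorithm that achieves the speed-up asked for in [20] must therefore single out a constant fraction of all states on some inputs, however many processors it has.

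The question remains open for algorithms that use all indices. A polynomial lower bound for those, with polynomially many ordinary processors, would separate NC from P. More accessible problems are to close the gap of $\log^2k$ between Theorems 2 and 3, and to determine whether dense or cyclic systems force linear time for larger numbers of leaders.
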